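# Local Solutions of the Coupled Dynamic Programming Equations: A Sharp Smoothness Threshold for Feedback Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a nonlinear discrete-time game must be for Al'brekht's power series method to lead to a feedback Nash equilibrium. The game has an infinite horizon and any finite number of states and players. Its dynamics vanish at the origin, and so do its costs and their gradients. We assume that the linear-quadratic part has a stabilizing equilibrium with a nondegenerate stage game, and we impose finitely many generic nonresonance conditions. Smoothness is measured by bounds $\|D^kg\|\le C^{k+1}k!\,M_k$ with $M_k$ logarithmically convex.

We prove that all such games in a given class have a local equilibrium if and only if $\log M_k=o(k^2)$. Under this condition, exactly one solution in the class extends the linear-quadratic one. In particular the power series converge for analytic data, and existence holds in every Gevrey class. Every other class contains a three-player game with no bounded, pure, stationary local equilibrium, not even a discontinuous one.

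We also divide the inputs of a positive definite linear-quadratic regulator between two controllers, neither of whose influence on the closed loop dies out in finitely many steps. For generic smooth perturbations of their costs that vanish to infinite order at the origin, there is no exponentially stabilizing local solution with $\mathcal C^2$ costs and $\mathcal C^1$ feedback.

# Chapter 1. Introduction

We study the Coupled Dynamic Programming Equations (CDPE). They arise when several controllers act on one discrete-time system and each minimizes its own cost over an infinite horizon. Their solutions give feedback Nash equilibria, also called Markov perfect equilibria. In practice a nonlinear game is often replaced by its linear-quadratic part, for which there is an extensive theory [BO99], [MNMS24]. Our question is whether the nonlinear game has an equilibrium near the one so computed.

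For one controller the answer is classical. Al'brekht [Al61] solved the continuous-time regulator problem by power series, and Lukes [Lu69] proved that a local solution exists. Navasca [Na02] carried both steps over to discrete time; see also Aguilar and Krener [AK14]. She points out that the recursion depends on a cancellation: the newest term of the feedback drops out of the equation for the newest term of the cost. The same cancellation underlies the Hamiltonian dynamics whose stable manifold gives her existence proof.

In a game this cancellation fails, because one player's cost is not stationary in another player's control. Each step of dynamic programming then consumes a derivative, a difficulty familiar from finite horizon computations [LFCT23]. Over an infinite horizon, infinitely many derivatives are consumed.

For differential games with one state variable, Bressan and Priuli [BP06] constructed equilibria, and Bressan and Nguyen [BN18] proved generic persistence of linear-quadratic equilibria under nonlinear perturbations. Bressan and Wang [BW12] studied the stability of the best reply iteration. In discrete time, Judd [Ju04] applied perturbation methods to a related scalar model of time inconsistency, a setting in which Krusell and Smith [KS03] found many discontinuous equilibria. Levy [Le13] gave a game with finite action sets and deterministic transitions that has no stationary equilibrium. We know of no general local existence theorem for the CDPE, and of no counterexample for smooth games near a stable steady state.

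Our main result, Theorems 3.1 and 4.1 together, settles this question on the whole Denjoy–Carleman scale.

> *Let $M$ be a weight sequence. Every game (2.1) of class $\mathcal C\{M\}$ whose first level has a regular, nonresonant solution possesses a local equilibrium if and only if $\log M_k=o(k^2)$.*

The terms are defined in Chapter 2. The theorem does not require weak coupling, and zero may be a closed loop eigenvalue. The threshold comes from a balance. A closed loop that contracts by $\rho$ multiplies a $k$th derivative by $\rho^k$, while the lost derivative costs a factor of about $M_{k+1}/M_k$.

Several tools are borrowed. Compactness of composition with a contraction is familiar from Ruelle's work on analytic maps [Ru76]. Our linearized equation is a relative of the pantograph equation of Kato and McLeod [KM71]. The use of Baire's theorem to prove nonsolvability goes back to Lewy [Lw57].

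The paper is organized as follows. In Chapter 2 we derive the CDPE and solve them formally. In Chapter 3 we prove existence and uniqueness below the threshold. In Chapter 4 we show that the threshold is exact. In Chapter 5 we return to the regulator of [Na02] and show that a disagreement of infinite order between two controllers generically destroys its local solution. The negative results use special quadratic parts; we do not claim that they hold for every linear-quadratic game.

# Chapter 2. Formal Solution of the Coupled Dynamic Programming Equations

## 2.1 Preliminaries

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ such that $M_0=M_1=1$ and $\mu_k=M_{k+1}/M_k$ is nondecreasing. A smooth function is *of class* $\mathcal C\{M\}$ near zero if, for some $C$ and on some neighborhood of zero,
$$\|D^kg\|\le C^{k+1}k!\,M_k\qquad\text{for all }k\ge0.$$
The choice $M_k=1$ gives the analytic functions, and $M_k=(k!)^{s-1}$ gives the Gevrey class of order $s$.

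A matrix is *stable* if its eigenvalues lie in the open unit disk. A prime on a vector or matrix denotes the transpose, and $g^{[d]}$ is the homogeneous part of degree $d$ of a Taylor series.

## 2.2 The Discrete-Time Game

The state is $x\in\mathbb R^n$, and player $i$ chooses the block $u_i$ of $u=(u_1,\dots,u_N)\in\mathbb R^m$. Fix $0<\beta\le1$. Player $i$ minimizes $\sum_{k\ge0}\beta^kl_i(x(k),u(k))$ subject to $x^+=f(x,u)$, where
$$f=Ax+Bu+f^{[2]}+\cdots,\qquad l_i=l_i^{[2]}+l_i^{[3]}+\cdots,\qquad B=[B_1,\dots,B_N].\tag{2.1}$$

**Definition 2.1.** A *local equilibrium* is a bounded map $\kappa:\mathcal N\to\mathbb R^m$, on an open neighborhood $\mathcal N$ of zero, with two properties.

1. The closed loop $x^+=f(x,\kappa(x))$ maps $\mathcal N$ into itself. From every $x\in\mathcal N$ the cost series converge, to sums $\pi_i(x)$.
2. For every $x\in\mathcal N$ and every $i$, the point $\kappa_i(x)$ is a local minimizer of $u_i\mapsto l_i(x,u)+\beta\pi_i(f(x,u))$, with $u_j=\kappa_j(x)$ for $j\ne i$.

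The definition requires no continuity and tests only small deviations lasting one step. This strengthens the nonexistence theorem. The equilibria that we construct near zero have the stronger property in Lemma 2.3.

If the $\pi_i$ are differentiable, an equilibrium satisfies the CDPE
$$\pi_i(x)-l_i(x,\kappa(x))-\beta\pi_i(f(x,\kappa(x)))=0,\tag{2.2}$$
$$\frac{\partial l_i}{\partial u_i}(x,\kappa(x))+\beta\frac{\partial\pi_i}{\partial x}(f(x,\kappa(x)))\frac{\partial f}{\partial u_i}(x,\kappa(x))=0.\tag{2.3}$$

## 2.3 Power Series Expansion

We look for solutions of the form
$$\pi_i(x)=\tfrac12x'P_ix+O(|x|^3),\qquad\kappa(x)=Kx+O(|x|^2).\tag{2.4}$$

### 2.3.1 First Level

Put
$$W_i(x,u)=l_i^{[2]}(x,u)+\tfrac\beta2(Ax+Bu)'P_i(Ax+Bu).$$
The lowest terms of the CDPE are the coupled Riccati equations
$$W_i(x,Kx)=\tfrac12x'P_ix,\qquad\frac{\partial W_i}{\partial u_i}(x,Kx)=0.\tag{2.5}$$
Given a solution $(P,K)$, define matrices $F$, $E_i$ and the $m\times m$ block matrix $G$ by
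$$F=A+BK,\qquad E_ix=\nabla_uW_i(x,Kx),\qquad G_{ij}=\frac{\partial^2W_i}{\partial u_i\partial u_j}.$$

**Definition 2.2.** The solution $(P,K)$ is *regular* if $F$ is stable, $G$ is invertible and each $G_{ii}$ is positive definite.

For a regular solution we choose linear coordinates in which $\|F\|\le\rho$ for some $0<\rho<1$.

**Lemma 2.3.** *Let $(P,K)$ be regular and let $(\pi,\kappa)$ be a smooth solution of the CDPE of the form (2.4). Then $\kappa$ is an exponentially stabilizing local equilibrium. Moreover, no player gains from any unilateral deviation that keeps $(x,u)$ in a fixed small neighborhood of zero and, if $\beta=1$, drives $x$ to zero.*

**Proof.** The closed loop is a contraction on a small ball. Summing (2.2) shows that $\pi_i$ is its cost. Since $G_{ii}>0$, the function $l_i+\beta\pi_i\circ f$ is strictly convex in $u_i$ near zero. When the other players follow $\kappa$, (2.2) and (2.3) therefore give
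$$\pi_i(x)\le l_i(x,u)+\beta\pi_i(f(x,u))$$
for small $(x,u_i)$, with equality at $u_i=\kappa_i(x)$. Sum this along the deviation and use $\beta^k\pi_i(x(k))\to0$. ∎

### 2.3.2 Higher Levels

For $v=(v_1,\dots,v_N)$, let $(Sv)(x)$ be the vector with blocks $B_j'\nabla v_j(Fx)$. The linearization of the CDPE at the linear-quadratic solution, in the direction $(v,w)$, is
$$L(v,w)=\Big(\big(v_i-\beta v_i\circ F-x'E_i'w\big)_{i=1}^N,\ \ Gw+\beta Sv\Big).$$
Define
$$(Tv)_i(x)=\beta v_i(Fx)-\beta(E_ix)'G^{-1}(Sv)(x).\tag{2.6}$$
Then $L(v,w)=(p,q)$ is equivalent to
$$w=G^{-1}(q-\beta Sv),\qquad\big((I-T)v\big)_i=p_i+(E_ix)'G^{-1}q.\tag{2.7}$$
With one player $E_1=0$, which is the cancellation of [Na02]. With several players only the $i$th block of $E_i$ must vanish, and $T$ contains a derivative.

For $d\ge3$, collect the terms of degree $d$ in (2.2) and of degree $d-1$ in (2.3). They express $L(\pi^{[d]},\kappa^{[d-1]})$ through the data and the earlier levels. Let $T_d$ be the restriction of $T$ to $N$-tuples of homogeneous polynomials of degree $d$.

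### 2.3.3 Solvability of the System of Equations

**Definition 2.4.** A regular solution is *nonresonant* if $I-T_d$ is invertible for every $d\ge3$.

By (2.7), a nonresonant solution extends to a unique formal solution. If $d$ is the first resonant degree, adding suitable polynomials of degree $d$ in $x$ to the costs makes that level unsolvable. So the condition cannot be omitted.

**Lemma 2.5.** *Nonresonance consists of finitely many conditions. It is open and dense among pairs formed by a linear-quadratic game and a regular solution.*

**Proof.** On a ball centered at zero write $|v|_k=\sup\|D^kv\|$. Leibniz's rule gives
$$|Tv|_k\le C(k+1)\rho^k|v|_k+C\rho^k|v|_{k+1}.\tag{2.8}$$
Thus $\|T_d\|\le C(d+1)\rho^d$ in the norm $|\cdot|_d$, locally uniformly in the pair. This proves finiteness and openness.

Adding $(\tau-1)(E_ix)'(u-Kx)$ to $l_i$ multiplies $E_i$ by $\tau$ and preserves $P$, $K$ and $G$. Each $\det(I-T_d)$ is a polynomial in $\tau$, and it is nonzero at $\tau=0$. Hence only finitely many $\tau\in[0,2]$ are resonant. ∎

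# Chapter 3. Existence of the Local Solution of the CDPE

## 3.1 The Main Result

Throughout this chapter we assume
$$\log M_k=o(k^2).\tag{3.1}$$

**Theorem 3.1.** *Let the game (2.1) be of class $\mathcal C\{M\}$ near zero, with $M$ satisfying (3.1). Let $(P,K)$ be regular and nonresonant. Then the CDPE have a solution of class $\mathcal C\{M\}$ and of the form (2.4), and any two such solutions agree near zero. Its Taylor series is the formal solution, and $\kappa$ is an exponentially stabilizing local equilibrium.*

**Corollary 3.2.** *If the data are analytic and $(P,K)$ is regular and nonresonant, the formal series converge near zero to the costs and the feedback of a local equilibrium.*

## 3.2 Spaces of Smooth Functions

Let $\mathcal B$ be a closed Euclidean ball and let $t>0$. For a smooth scalar or vector valued function $g$ on $\mathcal B$, put
$$|g|_k=\sup_{\mathcal B}\|D^kg\|,\qquad[g]_t=\sum_{k\ge1}\frac{t^k|g|_k}{k!\,M_k},\qquad\|g\|_t=|g|_0+[g]_t.$$
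Derivatives carry the operator norm of multilinear maps. The functions with $\|g\|_t<\infty$ form a Banach space $\mathcal A(\mathcal B,t)$, whose elements are of class $\mathcal C\{M\}$. Parts (a) and (b) of the next lemma rest on standard inequalities; compare [BM04].

**Lemma 3.3.**

(a) *Products satisfy $\|gh\|_t\le\|g\|_t\|h\|_t$.*

(b) *If $g\in\mathcal A(\mathcal B_1,t_1)$, $h(\mathcal B)\subset\mathcal B_1$ and $[h]_t\le t_1$, then $\|g\circ h\|_t\le\|g\|_{t_1}$.*

(c) *For $s<t$, the inclusion $\mathcal A(\mathcal B,t)\to\mathcal A(\mathcal B,s)$ is compact.*

(d) *For $s<t$, differentiation is bounded from $\mathcal A(\mathcal B,t)$ to $\mathcal A(\mathcal B,s)$.*

**Proof.** A logarithmically convex sequence that starts with $1$ is supermultiplicative. So $M_jM_{k-j}\le M_k$, and Leibniz's rule gives (a).

The same observation for the sequence $(M_{k+1})$ gives $M_jM_{k_1}\cdots M_{k_j}\le M_k$ when $k_1,\dots,k_j\ge1$ have sum $k$. By Faà di Bruno's formula,
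$$\frac{|g\circ h|_k}{k!\,M_k}\le\sum_{j=1}^k\frac{|g|_j}{j!\,M_j}\sum_{k_1+\dots+k_j=k}\ \prod_{p=1}^j\frac{|h|_{k_p}}{k_p!\,M_{k_p}}.$$
Multiplying by $t^k$ and summing gives (b).

By the Arzelà–Ascoli Theorem, a bounded sequence in $\mathcal A(\mathcal B,t)$ has a subsequence that converges in every $\mathcal C^k$. The terms of order at least $k$ contribute $O((s/t)^k)$ to $\|\cdot\|_s$, uniformly along the sequence. This proves (c).

Finally, $\mu_k^k\le M_{2k}$, so (3.1) gives $\log\mu_k=o(k)$. Therefore the supremum in
$$\|Dg\|_s\le t^{-1}\sup_k\big[(k+1)\mu_k(s/t)^k\big]\,\|g\|_t$$
is finite, which proves (d). ∎

**Lemma 3.4.** *Let $\mathcal U$ be the open set of $h\in\mathcal A(\mathcal B,t)$ with $h(\mathcal B)\subset\operatorname{int}\mathcal B_1$ and $[h]_t<t_1$. The maps $(g,h)\mapsto g\circ h$ and $(g,h)\mapsto(Dg)\circ h$ are continuously differentiable from $\mathcal A(\mathcal B_1,t_1)\times\mathcal U$ to $\mathcal A(\mathcal B,t)$.*

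**Proof.** Each point of $\mathcal U$ has a convex neighborhood in $\mathcal U$ on which $[h]_t\le s$ for some $s<t_1$. There, (b) and repeated use of (d) give $\|(D^jg)\circ h\|_t\le C\|g\|_{t_1}$ for $j\le3$. Taylor's formula with integral remainder and (a) now yield
$$\|g\circ(h+\eta)-g\circ h\|_t\le C\|g\|_{t_1}\|\eta\|_t,$$
$$\|g\circ(h+\eta)-g\circ h-((Dg)\circ h)\eta\|_t\le C\|g\|_{t_1}\|\eta\|_t^2.$$
Both estimates also hold with $Dg$ in place of $g$ on the left. Since the maps are linear in $g$, the lemma follows. ∎

## 3.3 Properties of the Linearized Equations

Let $\mathcal B$ be any closed ball centered at zero. For use in Section 3.5, we allow $E_ix$ in (2.6) to be replaced by $E_ix+e_i$, with $e_i$ constant. This changes only the constant in (2.8).

**Lemma 3.5.** *The operator $T$ is compact on $\mathcal A(\mathcal B,1)$. Every solution of $v=Tv$ in this space is a polynomial. If it is nonzero and has degree $d$, then $v^{[d]}=T_dv^{[d]}$.*

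**Proof.** Choose $\rho<s<1$. The map $v\mapsto(v\circ F,(Dv)\circ F)$ factors as
$$\mathcal A(\mathcal B,1)\longrightarrow\mathcal A(\mathcal B,s)\longrightarrow\mathcal A(\mathcal B,\rho)\longrightarrow\mathcal A(\mathcal B,1).$$
The arrows are inclusion, $v\mapsto(v,Dv)$, and composition with $F$. By Lemma 3.3 the first is compact and the others are bounded. Multiplication by an affine function is bounded, so $T$ is compact.

Let $v=Tv$, and choose $k_0$ so that $C(k+1)\rho^k\le\frac12$ for $k\ge k_0$. Then (2.8) gives $|v|_k\le2C\rho^k|v|_{k+1}$ for $k\ge k_0$. Iterating up to order $J$, we obtain
$$|v|_{k_0}\le(2C)^{J-k_0}\rho^{[J(J-1)-k_0(k_0-1)]/2}\,J!\,M_J\,\|v\|_1.$$
By (3.1) the right side tends to zero as $J\to\infty$. Hence $v$ is a polynomial. The terms containing $e_i$ lower the degree, so comparing leading parts gives the last assertion. ∎

## 3.4 Proof of the Main Result (Theorem 3.1)

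Let $\mathcal B$ be the closed unit ball. Choose a ball $\mathcal B_1\subset\mathbb R^{n+m}$ that contains $\{(x,Kx):x\in\mathcal B\}$ in its interior. Choose $t_1$ larger than the norm of the map $x\mapsto(x,Kx)$. We use two Banach spaces:

- $X$ consists of the pairs $(v,w)$ in $\mathcal A(\mathcal B,1)$ with $v=O(|x|^3)$ and $w=O(|x|^2)$.
- $Y$ consists of the pairs $(\tilde f,\tilde l)$ in $\mathcal A(\mathcal B_1,t_1)$ with $\tilde f=O(|(x,u)|^2)$ and $\tilde l=O(|(x,u)|^3)$.

Let $\Phi(v,w;\tilde f,\tilde l)$ be the left sides of the CDPE for
$$\pi_i=\tfrac12x'P_ix+v_i,\quad\kappa=Kx+w,\quad f=Ax+Bu+\tilde f,\quad l_i=l_i^{[2]}+\tilde l_i.$$

We apply Lemma 3.4 twice, near the origin of $X\times Y$. First, the data and their first derivatives, evaluated at $(x,\kappa(x))$, are $\mathcal C^1$ functions of the arguments of $\Phi$ with values in $\mathcal A(\mathcal B,1)$. In particular the closed loop map $h=f(x,\kappa(x))$ is close to $Fx$, so $h(\mathcal B)\subset\operatorname{int}\mathcal B$ and $[h]_1<1$. Second, it follows that $\pi_i\circ h$ and $(D\pi_i)\circ h$ are also $\mathcal C^1$ with values in $\mathcal A(\mathcal B,1)$.

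Thus $\Phi$ is $\mathcal C^1$. By (2.5) it takes values in $X$, and $\Phi(0;0)=0$. Its derivative in $(v,w)$ at the origin is $L$.

The operator $T$ preserves the closed subspace of functions that are $O(|x|^3)$. On that subspace $I-T$ is injective, by Lemma 3.5 and nonresonance. It is therefore invertible there, by the Fredholm alternative. By (2.7), $L$ is an isomorphism of $X$. The Implicit Function Theorem gives a solution of $\Phi=0$ for all small data in $Y$, and this solution is unique in a fixed neighborhood of zero in $X$.

It remains to make the data small. Replace them by
$$\varepsilon^{-1}f(\varepsilon x,\varepsilon u),\qquad\varepsilon^{-2}l_i(\varepsilon x,\varepsilon u).$$
Solutions then transform into $\varepsilon^{-2}\pi_i(\varepsilon x)$ and $\varepsilon^{-1}\kappa(\varepsilon x)$.

Suppose that $g(z)=O(|z|^{p+1})$ is of class $\mathcal C\{M\}$, and put $g^\varepsilon(z)=\varepsilon^{-p}g(\varepsilon z)$. On any fixed ball, for small $\varepsilon$,
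$$|g^\varepsilon|_k=O(\varepsilon)\quad(k\le p),\qquad|g^\varepsilon|_k\le\varepsilon^{k-p}C^{k+1}k!\,M_k\quad(k>p).$$
So $\|g^\varepsilon\|_t=O(\varepsilon)$ for every fixed $t$. The rescaled nonlinear terms of the data thus tend to zero in $Y$, which proves existence.

The same estimate shows that, for any solution (2.4) of class $\mathcal C\{M\}$, the rescaled $(v,w)$ tends to zero in $X$. This proves uniqueness. The remaining assertions follow from the uniqueness of the formal solution and from Lemma 2.3. ∎

## 3.5 Costs with Linear Terms

In (2.1) the origin is a critical point of every player's running cost. For perturbations of a discounted linear-quadratic game we can drop this restriction, and we obtain an equilibrium on an arbitrarily large ball.

**Theorem 3.6.** *Assume (3.1) and $\beta<1$. Consider a game with affine dynamics and costs of degree at most two. Let $(\pi^0,\kappa^0)$ solve its CDPE, with $\pi^0$ of degree at most two and $\kappa^0$ affine. Suppose that the leading part $(P,K)$ is regular and that $I-T_d$ is invertible for all $d\ge1$. Use coordinates in which the closed loop is $x^+=Fx$ with $\|F\|<1$, and let $\mathcal B$ be any closed ball centered at zero.*

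*Then there are $\mathcal B_1$ and $t_1$ such that every sufficiently small perturbation of the data in $\mathcal A(\mathcal B_1,t_1)$ has a unique solution of the CDPE near $(\pi^0,\kappa^0)$ in $\mathcal A(\mathcal B,1)$. This solution is an equilibrium on $\operatorname{int}\mathcal B$ in the sense of Definition 2.1.*

**Proof.** Choose $\mathcal B_1$ to contain the graph of $\kappa^0$ over $\mathcal B$ in its interior, and choose $t_1$ as before. Define $\Phi$ on the full spaces, without conditions at zero. Its linearization is $L$ with $E_ix$ replaced by $E_ix+e_i$, for some constants $e_i$. Since $T_0=\beta I$, Lemma 3.5 shows that $I-T$ is invertible, and the Implicit Function Theorem applies.

The perturbed closed loop maps $\mathcal B$ into its interior. Since $\beta<1$, its costs are the $\pi_i$. The Hessians in Definition 2.1 are close to $G_{ii}$, so they are positive definite. ∎

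# Chapter 4. Nonexistence Beyond the Threshold

**Theorem 4.1.** *Let $0<\beta\le1$ and let $M$ be a weight sequence that violates (3.1). There is a game (2.1) of class $\mathcal C\{M\}$, with two states, three players and linear dynamics, whose first level has a regular, nonresonant solution but which has no local equilibrium.*

## 4.1 A Game with a Linear Equation

Write $x=(s,y)$. The controls are scalar and are indexed by $j$ modulo $3$. Put $U=u_1+u_2+u_3$. For $0<a,b<1$, consider
$$s^+=as+U,\qquad y^+=by,\qquad l_j=U\Big(u_j-\frac U3\Big)+y(u_{j+1}-u_{j-1})+g_j(s).\tag{4.1}$$
Here $g_j=\frac23\operatorname{Re}(\omega^{-j}g)$, where $\omega=(-1+\mathrm i\sqrt3)/2$ and $g=O(s^3)$ is a complex valued function. Then $\sum\omega^jg_j=g$ and $\sum l_j=0$.

The first level has the solution $P_j=0$, $K=0$. It is regular, because $F=\operatorname{diag}(a,b)$ and $G_{jk}=\delta_{jk}+\frac13$. The derivative term in (2.6) raises the power of $y$. Hence $T_d$ is triangular in the monomials $s^py^q$, with diagonal entries $\beta a^pb^q<1$, and the solution is nonresonant.

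**Lemma 4.2.** *In any local equilibrium of (4.1) we have $U=0$. The derivatives $\partial_s\pi_j$ exist at $Fx$ for every $x\in\mathcal N$, and $\kappa_j(x)=-\beta\,\partial_s\pi_j(Fx)$. The function $v=\sum\omega^j\pi_j$ satisfies*
$$v(x)=g(s)+\beta\big[v(Fx)+\mathrm i\sqrt3\,y\,\partial_sv(Fx)\big].\tag{4.2}$$

**Proof.** Since $\sum l_j=0$, we have $\sum\pi_j=0$. Let $u=\kappa(x)$, and let player $j$ change its control by a small $\delta$. By Definition 2.1,
$$\Delta_j=\Big(u_j+\frac U3\Big)\delta+\frac23\delta^2+\beta\big[\pi_j(s^++\delta,y^+)-\pi_j(s^+,y^+)\big]\ge0.$$
The sum of these quantities is $2U\delta+2\delta^2$. It is nonnegative for both signs of $\delta$, so $U=0$.

It follows that $0\le\Delta_j\le2\delta^2$. This proves the existence of the derivative and the formula for $\kappa_j$. Finally, multiply (2.2) by $\omega^j$ and sum, using
$$\sum\omega^j(u_{j+1}-u_{j-1})=-\mathrm i\sqrt3\sum\omega^ju_j.$$
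This gives (4.2). ∎

## 4.2 Proof of Theorem 4.1

There is $\gamma>0$ such that $M_k\ge e^{\gamma k^2}$ for infinitely many $k$. Choose
$$e^{-\gamma}<b<a<1,\qquad\theta=b/a.$$
We use a form of Bang's function (see [Th08]),
$$\tilde g(s)=\sum_{p\ge1}\alpha_pe^{-\mathrm i\mu_ps},\qquad\alpha_p=2^{-p}M_p\,\mu_p^{-p}.$$
Since the ratios $\mu_p$ are nondecreasing, $M_p\mu_p^{k-p}\le M_k$ for all $k$ and $p$. Hence $|\tilde g^{(k)}|\le M_k$. Let $g$ be $\tilde g$ minus its Taylor polynomial of degree two at zero. The game (4.1) is then of class $\mathcal C\{M\}$.

Suppose that it has a local equilibrium. Fix $\sigma,y>0$ with $[-\sigma,\sigma]\times\{y\}\subset\mathcal N$. For $|s|<\sigma$ put
$$V_k(s)=\beta^kv(a^ks,b^ky),\qquad Z=\mathrm i\frac d{ds},\qquad c_k=\frac{\sqrt3\,y}a\,\theta^k.$$
Equation (4.2) becomes
$$V_k=\beta^kg(a^ks)+(1+c_kZ)V_{k+1}.\tag{4.3}$$
Since $\kappa$ is bounded, Lemma 4.2 shows that for $k\ge1$ the function $V_k$ is everywhere differentiable, with $|ZV_k|\le Ca^k$. So it is Lipschitz. By (4.3), $V_0$ is bounded and measurable.

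Let $R_k(z)=\prod_{q=0}^{k-1}(1+c_qz)$. Iterating (4.3) in the sense of distributions and applying $Z^3$, we get
$$Z^3V_0=\sum_{k<J}\beta^kZ^3R_k(Z)\big[\tilde g(a^ks)\big]+Z^3R_J(Z)V_J.\tag{4.4}$$
The factor $Z^3$ has removed the Taylor polynomial.

Choose $\varphi$ of Gevrey order two with compact support in $(-\sigma,\sigma)$, such that $\hat\varphi(\eta)=\int\varphi(s)e^{-\mathrm i\eta s}ds$ is nonnegative and $\hat\varphi(0)=1$. The convolution of a normalized even Gevrey bump with itself will do. For a fixed $\xi\ge1$ we test (4.4) against $\psi=\varphi e^{\mathrm i\xi s}$.

The coefficient of $z^p$ in $R_J$ is at most
$$c_0^p(1-\theta)^{-p}\theta^{p(p-1)/2},$$
whereas $|\psi^{(p)}|\le C_\xi^{p+1}(p!)^2$. Thus $Z^2R_J(-Z)\psi$ is bounded independently of $J$. Since $ZV_J\to0$ uniformly, the contribution of the last term of (4.4) tends to zero.

Now $Ze^{-\mathrm i\nu s}=\nu e^{-\mathrm i\nu s}$. With $\nu_{kp}=a^k\mu_p$, we obtain
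$$\langle Z^3V_0,\psi\rangle=\sum_{k\ge0}\sum_{p\ge1}\beta^k\alpha_p\,\nu_{kp}^3\,R_k(\nu_{kp})\,\hat\varphi(\nu_{kp}-\xi).\tag{4.5}$$
Every term on the right is nonnegative. Because $V_0$ is bounded, the left side is at most $C\xi^3$, with $C$ independent of $\xi\ge1$.

Take $k\ge1$ with $M_k\ge e^{\gamma k^2}$. Then $\mu_k\ge M_k^{1/k}\ge e^{\gamma k}$, so we may choose $\xi=a^k\mu_k\ge1$. Keep only the term of (4.5) with this $k$ and with $p=k$. Since $R_k(\xi)\ge c_0^k\theta^{k^2/2}\xi^k$, we find
$$C\ \ge\ \Big(\frac{\beta c_0}2\Big)^k(ab)^{k^2/2}M_k\ \ge\ \Big(\frac{\beta c_0}2\Big)^k\big(e^\gamma\sqrt{ab}\big)^{k^2}.$$
But $e^\gamma\sqrt{ab}>1$ and $k$ can be arbitrarily large. This is a contradiction. ∎

## 4.3 Loss of Uniqueness

Reversing the order of the two eigenvalues shows that the uniqueness in Theorem 3.1 does not extend to $\mathcal C^\infty$ solutions.

**Theorem 4.3.** *If $g=0$ and $a<b$, the linear-quadratic game (4.1) has an infinite-dimensional family of $\mathcal C^\infty$ local equilibria. They have distinct germs and the same Taylor series at zero.*

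**Proof.** Let $\chi$ be smooth with compact support in $(b,1)$. Put $v=0$ for $y\le0$. For $k\ge0$ and $b\le\eta<1$, put
$$v(s,b^k\eta)=\beta^{-k}\chi(\eta)\,e^{-\mathrm is/a^k}\prod_{q=0}^{k-1}\Big(1+\frac{\sqrt3\,\eta}a\Big(\frac ba\Big)^q\Big)^{-1}.$$
Substitution verifies (4.2). On the $k$th strip, the derivatives of order $r$ are bounded by $C_r^{k+1}(a/b)^{k^2/2}$. Hence $v$ is smooth for $y<1$ and vanishes to infinite order on $y=0$.

The functions $\pi_j=\frac23\operatorname{Re}(\omega^{-j}v)$ and $\kappa_j=-\beta(\partial_s\pi_j)\circ F$ solve the CDPE, and Lemma 2.3 applies. The germ of $\kappa$ determines $\chi$. ∎

# Chapter 5. The Regulator with Two Controllers

The costs in Chapter 4 sum to zero, so they are indefinite. We now show that smooth solutions can also fail to exist when the costs are strictly convex near zero and have identical Taylor series.

## 5.1 The Problem

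Let $\beta=1$ and $f=Ax+B_1u_1+B_2u_2$, with $(A,B)$ stabilizable. Let $l$ be a positive definite quadratic form in $(x,u)$. Denote the optimal cost and feedback of this regulator by $\frac12x'Px$ and $Kx$.

Let $\mathcal Z$ be the Fréchet space of pairs $z=(z_1,z_2)$ of smooth functions on a closed ball about zero in $\mathbb R^{n+m}$ that vanish to infinite order at zero. Give player $i$ the cost $l_i=l+z_i$. Then $P_1=P_2=P$ and $K$ solve the first level, with $E_i=0$ and with $G$ symmetric and positive definite. This solution is regular and nonresonant, and all higher terms of the formal solution vanish. If $z$ is Gevrey, Theorem 3.1 gives an actual solution.

**Theorem 5.1.** *Suppose $F^nB_1\ne0$ and $F^nB_2\ne0$. For all $z$ in a dense $G_\delta$ subset of $\mathcal Z$, the CDPE have no solution near zero with $\pi_i\in\mathcal C^2$, $\kappa\in\mathcal C^1$, $\kappa(0)=0$ and $A+BD\kappa(0)$ stable.*

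## 5.2 Preliminaries

Consider such a solution, normalized by $\pi_i(0)=0$. Differentiating (2.2) and using stability gives $\nabla\pi_i(0)=0$. The two Hessians at zero solve the same Lyapunov equation, so they coincide. By (2.3), their common value is the stabilizing solution $P$ of the Riccati equation, and $D\kappa(0)=K$.

Put $v_i=\pi_i-\frac12x'Px$ and $w=\kappa-Kx$. Completing the square turns (2.2) into
$$v_i(x)=z_i(x,\kappa(x))+\tfrac12w'Gw+v_i(Fx+Bw).\tag{5.1}$$
Wherever each $z_i$ is independent of $u_i$, equation (2.3) becomes
$$w=-G^{-1}\begin{pmatrix}B_1'\nabla v_1(Fx+Bw)\\B_2'\nabla v_2(Fx+Bw)\end{pmatrix}.\tag{5.2}$$
Fix $\varepsilon>0$ with
$$\|F\|+\varepsilon\|B\|<1,\qquad4\varepsilon\|G^{-1}\|\,\|B\|^2<1.\tag{5.3}$$

For small $r>0$, let $\mathcal S_r$ be the set of $z$ for which the CDPE have a solution on $|x|\le r$ with the following properties: $v_i$, $\nabla v_i$ and $w$ vanish at zero, and $\nabla v_i$ and $w$ are $\varepsilon$-Lipschitz. The set $\mathcal S_r$ is closed, by the Arzelà–Ascoli Theorem. Every $z$ that has a solution as in Theorem 5.1 belongs to $\mathcal S_{1/p}$ for some large integer $p$.

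For these solutions the closed loop is a contraction. Also, by (5.3), the right side of (5.2) is $\frac12$-Lipschitz in $w$. So (5.2) has at most one root with $|Fx+Bw|\le r$.

**Lemma 5.2.** *Consider a solution as in the definition of $\mathcal S_r$. If $z$ vanishes near the graph of $\kappa$ over $|x|\le r_0$, where $r_0\le r$, then $v_1=v_2=0$ on that ball.*

**Proof.** Summing (5.1) along the closed loop gives $v_1=v_2=v\ge0$. By (5.2), $w(x)$ is a critical point of $w\mapsto\frac12w'Gw+v(Fx+Bw)$. By (5.3), this function is convex on $\{w:|Fx+Bw|\le r_0\}$. Comparison with $w=0$ gives $v(x)\le v(Fx)$. Iterating, we get $v(x)\le v(0)=0$. ∎

## 5.3 Proof of Theorem 5.1

By Baire's Theorem, it suffices to show that each $\mathcal S_r$ has empty interior. The pairs that vanish near zero are dense in $\mathcal Z$. Fix such a pair $z^0$ and an integer $J\ge2$. We construct $z\notin\mathcal S_r$ that is arbitrarily close to $z^0$ in $\mathcal C^J$.

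The hypothesis implies $F^kB_j\ne0$ for every $k$. So we can choose $\lambda\in\mathbb R^n$ such that the vectors $\nu_k=(F')^{J-k}\lambda$ satisfy
$$B_j'\nu_k\ne0\qquad(1\le k\le J,\ j=1,2).$$

Choose $x_1$ with $F^nx_1\ne0$, and put $x_k=F^{k-1}x_1$. These points are nonzero and their norms strictly decrease. Take $x_1$ so small that $2|x_1|<r$ and $z^0$ vanishes near the set
$$\{(x,u):|x|\le2|x_1|,\ |u-Kx|\le\varepsilon|x|\}.$$
Fix $r_0$ with $|x_{J+1}|<r_0<|x_J|$. Choose cut-off functions $\chi_1,\dots,\chi_J$ with disjoint supports in $r_0<|x|<2|x_1|$ and with $\chi_k=1$ near $x_k$. Define
$$z_i=z_i^0+\sum_{k=1}^{J-1}\chi_k(x)\,e_{ki}'(u-Kx)+\alpha\,\chi_J(x)\big(\lambda'(x-x_J)\big)^{J+1}.\tag{5.4}$$
The number $\alpha$ and the vectors $e_{ki}$ are chosen below. The $i$th block of $e_{ki}$ will be zero, so that (5.2) holds for $|x|\le2|x_1|$.

Suppose $z\in\mathcal S_r$. We show, by descending induction from $k=J$ to $k=1$, that $v_i$ is smooth near $x_k$ and
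$$v_i(x_k+\xi)=\alpha\,a_{ki}(\nu_k'\xi)^{k+1}+O(|\xi|^{k+2}),\qquad(a_{k1},a_{k2})\ne0.\tag{5.5}$$
The $a_{ki}$ and $e_{ki}$ will not depend on $\alpha$, on $\chi_J$, or on the solution.

By Lemma 5.2, $v_i=0$ near $x_{J+1}$. Uniqueness in (5.2) gives $w=0$ near $x_J$. Then (5.1) gives (5.5) for $k=J$, with $a_{J1}=a_{J2}=1$.

Assume (5.5) at $x_{k+1}$, where $k\ge1$. The gradients and Hessians of the $v_i$ vanish at that point. By the Implicit Function Theorem, (5.2) has a smooth root near $x_k$ that vanishes at $x_k$. By uniqueness this root is $w$. Expanding (5.2), we find
$$w(x_k+\xi)=-\alpha(k+2)(\nu_k'\xi)^{k+1}\zeta+O(|\xi|^{k+2}),$$
where
$$\zeta=\begin{pmatrix}\zeta_1\\\zeta_2\end{pmatrix}=G^{-1}\begin{pmatrix}a_{k+1,1}B_1'\nu_{k+1}\\a_{k+1,2}B_2'\nu_{k+1}\end{pmatrix}\ne0.$$
Choose $e_{k1}=\eta_k(0,\zeta_2)$ and $e_{k2}=\eta_k(\zeta_1,0)$, with $\eta_k>0$ as small as we please. Near $x_k$ the first term on the right of (5.1) is $e_{ki}'w$, and the other two are $O(|\xi|^{k+2})$. Thus (5.5) holds with
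$$(a_{k1},a_{k2})=-(k+2)\,\eta_k\,\big(|\zeta_2|^2,|\zeta_1|^2\big)\ne0.$$
This completes the induction.

In particular $D^2v_i(x_1)=2\alpha a_{1i}\nu_1\nu_1'$. We now fix the parameters in order.

1. Take the $\eta_k$ so small that the sum in (5.4) is small in $\mathcal C^J$.
2. Take $\alpha$ so large that $2\alpha|a_{1i}|\,|\nu_1|^2>\varepsilon$ for some $i$.
3. Take $\chi_J$ to be a fixed bump rescaled to radius $h$. The last term of (5.4) then has $\mathcal C^J$ norm $O(\alpha h)$, which is small when $h$ is small.

The second choice contradicts the Lipschitz bound on $\nabla v_i$, so $z\notin\mathcal S_r$. The first and third make $z$ as close to $z^0$ in $\mathcal C^J$ as we wish. Since $J$ was arbitrary, $\mathcal S_r$ has empty interior. ∎
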